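# The Cost of Stratification in CP-logic: An Exponential Lower Bound on Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Every stratified theory in CP-logic is valid, that is, it has an execution model in every context. The converse fails, because the order in which events happen may depend on the context. This paper determines how much structure can be lost when a valid theory is replaced by a stratified one. We measure structure by the treewidth of the ground theory.

We construct deterministic valid theories of treewidth $O(k)$ such that any stratified theory predicting one designated atom, in every context and with error at most $1/3$, has treewidth $\Omega(2^k/k^9)$. The bound is unconditional. The stratified theory may have any size and may use new atoms, positive loops and probabilistic laws.

Conversely, a valid theory of treewidth $w$ and size $N$ can be simulated exactly by a stratified theory, possibly much larger, of treewidth $\min\{2^{O(w)},O(w^3\log N)\}$. The worst case is therefore $2^{\Theta(w)}$. Our examples have doubly exponential size, as the second bound requires, and they show that the exponent of $\log N$ is optimal.

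## 1 Introduction

CP-logic (Vennekens, Denecker and Bruynooghe 2009) describes a domain by a set of probabilistic causal laws. When the laws contain negation, the outcome can depend on the order in which they fire. The semantics therefore lets a law fire only after the truth of its precondition has become final. A theory is *valid* if this requirement can be met in every context.

Vennekens et al. give a syntactic criterion for validity. A theory is *stratified* if its atoms can be given time points such that effects are no earlier than their causes, and strictly later than causes that occur negated. Every stratified theory is valid. They also give a valid theory that is not stratified (their Example 8). In it, two servers are assigned the roles of master and slave at random, and the slave must wait for the master. They call the resulting order a *context dependent stratification*.

That example is easy to repair: one gives each server separate atoms for its two roles. The repaired theory is stratified and hardly more entangled than the original. This suggests a strengthening of the criterion. Perhaps every valid theory is a stratified theory in disguise, up to a local change of vocabulary. If so, a modeller would lose little by using only stratified theories, whose validity can be seen at a glance.

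We show that this is false. A standard measure of how entangled a theory is, and one which governs the cost of many inference algorithms, is its treewidth. Stratifying a valid theory can increase its treewidth exponentially. This remains so if the new theory only has to predict a single atom approximately. We also prove upper bounds that match the lower bound, up to the constant in the exponent and up to lower-order factors in the dependence on size.

The source of the gap is the test that decides whether a precondition is final. This test considers hypothetically everything that might still be caused. Hypothetical derivations leave no trace, so the same atoms can serve in many successive tests. A stratified theory must carry out its tests for real, and an atom that has been caused cannot be used again. The difficulty is to exploit this difference in a theory that is valid in all contexts, since every atom in such a theory must eventually be decided. We do so with pointer functions from query complexity.

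Section 2 recalls the notions that we need, and Section 3 states the results. Section 4 constructs the hard theories. Section 5 reduces the lower bound to a communication problem. Section 6 discusses the scope of the results, and Section 7 discusses related work. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Some concepts from CP-logic

All theories in this paper are finite and ground. A *CP-law* has the form
$$(h_1:\alpha_1)\lor\dots\lor(h_q:\alpha_q)\leftarrow\varphi ,$$
where $\varphi$ is a propositional formula, the $h_i$ are endogenous atoms and $\sum_i\alpha_i\le1$. A deterministic law is written $h\leftarrow\varphi$. A *context* $X$ interprets the exogenous atoms.

An *execution model* is a probability tree that starts from $X$. It fires each law at most once per branch, and a branch ends when no unfired law has a true body. A law may fire only if its body is true in the *potential* of the current state. The potential is the following three-valued interpretation. Atoms that are currently true are true. All others start out false, and a false atom becomes unknown whenever it occurs in the head of an unfired law whose body is not false.

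A theory $C$ is *valid* if it has an execution model in every context. All execution models in context $X$ define the same distribution $\pi_C^X$. The theory is *stratified* if there is a map $\lambda$ from atoms to natural numbers such that $\lambda(h)\ge\lambda(b)$ whenever $h$ is in the head and $b$ in the body of a law, with strict inequality if $b$ occurs negatively.

A *selection* $\sigma$ chooses for each law one head atom or none, independently and with the stated probabilities. It turns $C$ into a logic program $C^\sigma$. We use two results of Vennekens et al. (2009).

* Every stratified theory is valid (their Corollary 1).
* If $C$ is valid, then every $C^\sigma$ has a two-valued well-founded model in every context $X$. For random $\sigma$, this model has distribution $\pi_C^X$ (their Theorem 9).

### 2.2 Some concepts from logic programming

The well-founded model $W$ of a program in a context can be obtained as follows (Denecker and Vennekens 2007). Start from the interpretation $\nu$ in which all endogenous atoms are unknown, and apply two kinds of step in any order until neither changes $\nu$.

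* Make true the head of a rule whose body is true.
* Make false a set $U$ of unknown atoms such that every rule with head in $U$ has a false body in $\nu[U:\mathbf f]$.

For a stratified program, $W$ is obtained by taking least fixpoints stratum by stratum.

For programs whose bodies are conjunctions of literals, we use three standard facts (Van Gelder, Ross and Schlipf 1991; Van Gelder 1993).

* The value in $W$ of an endogenous atom is the maximum of the values of the bodies of its rules.
* Call a set $U$ of endogenous atoms *unfounded* if every rule with head in $U$ has a conjunct that is false in $W$ or is an atom of $U$. All atoms of an unfounded set are false in $W$.
* Let $\Gamma(I)$ be the least model of the program obtained by evaluating all negative literals in $I$. The true atoms of $W$ form the least fixpoint $I^*$ of $\Gamma^2$, and the non-false atoms form $\Gamma(I^*)$.

### 2.3 Treewidth and protocols

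A *tree decomposition* of a theory is a tree whose nodes carry sets of atoms, called bags. The atoms of each law must lie together in some bag, and the bags that contain a given atom must form a non-empty subtree. The *treewidth* is the least possible size of a largest bag, minus one. By copying bags, we can make any decomposition rooted and binary. The *size* of a theory is its number of atoms plus its number of laws.

In a deterministic *protocol*, players with private inputs write bits on a common board. The board determines who writes next, when the protocol ends, and what its output is.

## 3 The cost of stratification

**Definition 1.** Let $C$ and $C'$ be valid theories with the same exogenous atoms.

* $C'$ *simulates* $C$ if it contains all atoms of $C$ and, in every context $X$, the marginal of $\pi_{C'}^X$ on these atoms is $\pi_C^X$.
* $C'$ *predicts* an atom $p$ of $C$ if $|\pi^X_{C'}(p)-\pi^X_C(p)|\le1/3$ in every context $X$.

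Our lower bound concerns the weaker notion, and our upper bounds concern the stronger one.

**Theorem 1 (lower bound).** *For every sufficiently large $k$, there is a deterministic valid CP-theory $C_k$, of treewidth $O(k)$ and size $2^{O(k2^k)}$, with the following property. Every stratified CP-theory that predicts the atom $Goal$ of $C_k$ has treewidth $\Omega(2^k/k^9)$.*

*Proof.* Section 5 derives this from Propositions 1–4. ∎

**Theorem 2 (upper bounds).** *Every valid CP-theory of treewidth at most $w\ge1$ and size at most $N\ge2$ is simulated by a stratified CP-theory of treewidth $\min\{2^{O(w)},\,O(w^3\log N)\}$.*

*Proof.* See Section A.4. ∎

**Corollary 1.** *The treewidth needed to simulate a valid theory of treewidth at most $w$ by a stratified theory is $2^{\Theta(w)}$ in the worst case. For no fixed $\beta>0$ is it bounded by $2^{o(w)}(\log N)^{1-\beta}$.*

*Proof.* The first claim combines the two theorems. For $C_k$, the expression in the second claim is at most $2^{(1-\beta+o(1))k}$, which is $o(2^k/k^9)$. ∎

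## 4 A theory that is hard to stratify

The theory lives on a tall tree whose leaves store data. Each inner node must solve a search problem about the data below it. To solve it, the node sends a question to some of its children and receives answers. This uses up the question and answer atoms in the subtrees of those children. The remaining children are left for the ancestors of the node.

A small fraction of the children suffices to *verify* a solution, but a much larger fraction must be inspected to *find* one. In our theory, the finding is done hypothetically and only the verification is done for real.

### 4.1 Vocabulary

Let $K=2^k$ and $D=K/4$. A *word* is an element of $\{0,1\}^k$. We identify the numbers $1,\dots,D$ with their $k$-bit notations.

A *table* is a binary string $u$ of length at most $k$. The tables form a binary tree whose root is the empty string $\varepsilon$. Tables of length $k$ are called *columns*. Each table has $K$ *rows*, indexed by words $r$.

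* If $|u|<k$, a row of $u$ consists of $2k$ *fields* $(u,r,e,p)$, with $e\in\{0,1\}$ and $1\le p\le k$. Each field consists of $2^{k-|u|}$ *cells*. This field is meant to store bit $p$ of a pointer to a row of table $ue$.
* A row of a column consists of a single field with a single cell.

Taking one row from each table gives $a=(2k^2+1)K$ cells. There are $m=aK$ cells in total.

Consider the complete $m$-ary tree of height $D$. We identify the children of each inner node with the $m$ cells. The $n=m^D$ leaves are called *sites*.

A site $\ell$ has two *sides* $h\in\{1,2\}$, each with $L=52nD$ *slots*. A slot $s$ has an exogenous atom $On_s$ and $k$ exogenous atoms that spell a *label*. Let $M_s(i)$ be the conjunction of literals saying that $On_s$ holds and that the label is $i$. In a given context, side $h$ of $\ell$ stores the set
$$A_{\ell,h}=\{i\in\{1,\dots,D\}: M_s(i)\text{ holds for some slot }s\text{ of this side}\}.$$
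There are so many slots because we want to hide these sets in a tree decomposition that is not known in advance.

A *register* $R$ consists of $2k$ atoms $R(p,b)$, with $1\le p\le k$ and $b\in\{0,1\}$. We write $[R=r]$ for the conjunction of the atoms $R(p,r_p)$. In the head of a law, this abbreviates $k$ separate laws.

Each node $y$ of the tall tree has a question register $Q_y$ and answer atoms $Yes_y$ and $No_y$. The atom $Goal$ is global. All other atoms below are local to the site or node being described.

### 4.2 The laws

A site $\ell$ answers question $i$ by saying whether $i\in A_{\ell,1}\cap A_{\ell,2}$. For each side $h$, each slot $s$ of that side and each $1\le i\le D$, it has the laws
$$
\begin{aligned}
Has_h&\leftarrow[Q_\ell=i]\land M_s(i), & Yes_\ell&\leftarrow Has_1\land Has_2,\\
Miss_s&\leftarrow[Q_\ell=i]\land\lnot M_s(i), & No_\ell&\leftarrow\textstyle\bigwedge_{s'\text{ on side }h}Miss_{s'}.
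\end{aligned}\tag{1}
$$
The law containing $\lnot M_s(i)$ can be written as $k+1$ laws whose bodies are conjunctions of literals.

Now let $v$ be an inner node of height $i$. It has a register $Ptr_u$ for each table $u$ and an atom $Ask(u,r)$ for each row. For a child $z$, we write $Ask(z)$ for the atom of the row that contains $z$. The first group of laws follows pointers down the tables.
$$Ask(u,r)\leftarrow[Ptr_u=r]\tag{2}$$
$$[Q_z=i]\leftarrow Ask(z)\tag{3}$$
$$Ptr_{ue}(p,1)\leftarrow Ask(z)\land Yes_z\qquad(z\text{ in field }(u,r,e,p))\tag{4}$$
$$Ptr_{ue}(p,0)\leftarrow Ask(u,r)\land\textstyle\bigwedge_{z\text{ in field }(u,r,e,p)}No_z\tag{5}$$

The second group searches for a column in which no cell answers yes. Here $j$ ranges over the columns and $z$ over the cells of $j$.
$$Alive(j)\leftarrow Yes_z\tag{6}$$
$$[Ptr_\varepsilon=j]\leftarrow\lnot Alive(j)\tag{7}$$
$$Gap\leftarrow\textstyle\bigwedge_{z\text{ in }j}No_z,\qquad Goal\leftarrow\lnot Gap\tag{8}$$
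$$Scan(j)\leftarrow Ask(z)\land No_z,\qquad Scan(j)\leftarrow\lnot Gap,\qquad Ask(j,r)\leftarrow Scan(j)\tag{9}$$

The last group offers the children that $v$ does not ask to the ancestors of $v$.
$$Pass_z\leftarrow\lnot Ask(z)\land Alive(j)\land Gap\qquad(z\text{ in column }j)\tag{10}$$
$$Pass_z\leftarrow\lnot Ask(z)\qquad(z\text{ in no column})\tag{11}$$
$$Q_z(p,b)\leftarrow Pass_z\land Q_v(p,b),\qquad Yes_v\leftarrow Pass_z\land Yes_z\tag{12}$$
$$Done_z\leftarrow Ask(z),\qquad Done_z\leftarrow No_z,\qquad No_v\leftarrow\textstyle\bigwedge_zDone_z\tag{13}$$

The essential law is (10). Questions from above can enter column $j$ only after $Alive(j)$ has been caused. Suppose that no cell of $j$ would answer yes to question $i$. Then $Alive(j)$ could only be caused by a question that itself needs $Alive(j)$, so it is false in the potential. Nothing has been asked to find this out.

Law (7) then selects row $j$ of the root table. If the data are well formed, the pointers lead from there to a yes-cell in every other column. Those columns are decided by asking one cell each. The laws (9) deal with ill-formed data by asking entire columns.

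### 4.3 Behaviour of the theory

Fix a context, and let $W$ be the well-founded model. A child $z$ is *asked* if $Ask(z)$ is true in $W$. Put $Free(\ell)=\{\ell\}$ for a site $\ell$. For an inner node $v$, let $Free(v)$ be the union of the sets $Free(z)$ over the children that are not asked.

A node $y$ *has* $i$ if $i\in A_{\ell,1}\cap A_{\ell,2}$ for some $\ell\in Free(y)$. A child of a node of height $i$ is *positive* if it has $i$. A column is *empty* if it contains no positive cell.

**Definition 2 (plans).** A *plan* chooses a word $r_u$ for each table $u$. It *reserves* the cells in the rows $(u,r_u)$ and all cells of column $r_\varepsilon$. Its *marked fields* are the following:

* in a table $u$ with $|u|<k$, the fields $(u,r_u,e,p)$ for which bit $p$ of $r_{ue}$ is $1$;
* in a column $u$, the field in row $r_u$.

**Proposition 1.** *In every context, $W$ is two-valued. It makes $Goal$ true if and only if some inner node has no empty column.*

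*Suppose moreover that, at an inner node $v$ and for some plan, the fields containing a positive cell are exactly the marked fields outside column $r_\varepsilon$. Then the asked children of $v$ are exactly the reserved ones.*

The long conjunctions in (1), (5), (8) and (13) can be split by means of new atoms. We let $C_k$ be the result.

**Proposition 2.** *The splitting can be done so that $C_k$ is valid, has treewidth $O(k)$ and size $2^{O(k2^k)}$, and has final state $W$ on the original atoms.*

Both propositions are proved in Section A.1.

## 5 Stratified theories as protocols

Consider $2n$ players, one for each side of each site. Player $(\ell,h)$ holds an arbitrary set $A_{\ell,h}\subseteq\{1,\dots,D\}$. By Proposition 1, these sets determine the value of $Goal$.

We say that the players *solve the game at cost $c$* if there is a probability distribution over deterministic protocols with two properties. Each player always writes at most $c$ bits. On every input, the output equals the value of $Goal$ with probability at least $2/3$.

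**Proposition 3.** *If a stratified theory of treewidth $t<D$ predicts $Goal$, then the players solve the game at cost $4(t+1)\lceil\log_2(2t+3)\rceil+1$.*

This is proved in Section A.2. The cost does not depend on the number of players or on the number of strata.

**Proposition 4.** *For sufficiently large $k$, solving the game requires cost $\Omega(K/k^8)$.*

This is proved in Section A.3. Intuitively, the two players at a site can examine only about $c$ of their $D$ coordinates. At a typical height, they therefore examine too few cells to find the empty column.

*Proof of Theorem 1.* Proposition 2 gives the properties of $C_k$. Let a stratified theory of treewidth $t$ predict $Goal$. If $t\ge D$, we are done. Otherwise $\log(2t+3)=O(k)$, and Propositions 3 and 4 give $(t+1)k=\Omega(K/k^8)$. ∎

## 6 Discussion

**Logic programs.** The theory $C_k$ is a normal logic program whose well-founded model is two-valued on every input. Theorem 1 therefore also separates well-founded negation from stratified negation, without relying on undefined atoms.

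**Contexts and interventions.** The stratified theory must be right in all contexts, and the proof depends on this. One can restate the requirement in terms of interventions. Make each exogenous atom endogenous, with one unconditional deterministic law as its only cause, in both theories. Contexts then correspond to the interventions that remove some of these laws.

**Size.** Theorem 1 is about treewidth, and it gives no lower bound on size or on the running time of inference. The theories $C_k$ are very large, but Theorem 2 shows that any family with an exponential gap must have size doubly exponential in its treewidth. In terms of the size $N$ of $C_k$, the lower bound is $\Omega(\log N/(\log\log N)^{10})$ and the upper bound is $O(\log N(\log\log N)^3)$.

## 7 Related work

### 7.1 Stratified and well-founded negation

The question comes from the distinction between validity and stratification in Vennekens et al. (2009). For first-order programs on finite structures, stratified negation is less expressive than fixpoint logic (Kolaitis 1991), which well-founded negation captures (Van Gelder 1993). Those results require one program to work for all structures. In our setting, a new ground program may be designed for each ground input theory, so the two classes are equally expressive and only the cost is at issue.

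### 7.2 Translations that preserve treewidth

Amarilli et al. (2017) convert stratified cyclic circuits of treewidth $w$ into acyclic circuits of treewidth $2^{w^{O(1)}}$. Eiter, Hecher and Kiesel (2021) remove positive cycles from logic programs while controlling treewidth. Hecher (2020) shows, under the exponential time hypothesis, that efficient translations of normal programs into propositional satisfiability must increase treewidth from $w$ to about $w\log w$.

In all these works, the target language lacks positive recursion. Our target has it, and our lower bound assumes nothing about the time taken by the translation. We know of no earlier superpolynomial lower bound on the treewidth needed for stratification. The summaries used for the bound $2^{O(w)}$ are in the tradition of dynamic programming for games on tree decompositions (Obdržálek 2003).

### 7.3 Query and communication complexity

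The search problem at a single node is a variant of the pointer function of Göös, Pitassi and Watson (2015). Ambainis et al. (2017) introduced the arrangement of the pointers in a balanced tree, and observed that it makes the problem hard for randomized algorithms. We add weighted tables, which let the pointers be followed within small treewidth. We also stack many copies of the problem on the same atoms.

Lemma 2 below is a form of Razborov's (1992) lemma for set disjointness, with the conditioning of Bar-Yossef et al. (2004). Versions with a ratio close to one appear in Braverman and Moitra (2013). Cutting a decomposition at a set of nodes closed under least common ancestors is a standard device (Fomin et al. 2012).

## 8 Conclusions and future work

A context dependent stratification cannot in general be replaced by a fixed one without destroying the structure of a theory. The loss in treewidth is exponential in the worst case, even for approximate prediction of one atom. For theories of moderate size it is much smaller, because it is also bounded by $O(w^3\log N)$.

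We have not determined the best power of $w$ in this last bound, nor the constant in the exponent of $2^{\Theta(w)}$. Our hard theories also make essential use of a branching decomposition. We do not know whether the same gap occurs for theories of small pathwidth.

## Appendix A Proofs of the theorems

### A.1 The theory is valid and has small treewidth

Fix a context. Truth values refer to $W$. We call a node *settled* if, at every inner node of its subtree, the atoms $Ptr$, $Ask$, $Alive$, $Gap$, $Scan$ and $Pass$ are two-valued and each $Pass_z$ is the negation of $Ask(z)$. Sites are settled.

Let $z$ be a settled child of a node of height $i$. We say that $y$ is *reachable* if $y=z$, or if $y$ is a child of a reachable node and $Pass_y$ is true. Let $Wrong(z)$ contain the following atoms, for every reachable $y$:

* the atoms $Q_y(p,1-i_p)$;
* $Yes_y$, if $y$ does not have $i$;
* $No_y$, if $y$ has $i$, and in that case also $Done_y$ if $y\ne z$;
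* if $y$ is a site, each $Has_h$ with $i\notin A_{y,h}$ and each $Miss_s$ for which $M_s(i)$ holds.

**Lemma 1.** *(a) Every law with head in $Wrong(z)$ has a conjunct that is false or belongs to $Wrong(z)\cup\{Pass_z\}$.*

*(b) If $z$ is asked, then it answers correctly: $Yes_z$ is true and $No_z$ false if $z$ is positive, and conversely otherwise.*

*Proof.* (a) We go through the possible heads.

* For $y=z$, the only law for $Q_y(p,1-i_p)$ is (12), which contains $Pass_z$. For $y\ne z$, law (3) has a false body, and (12) contains the corresponding atom of the parent of $y$.
* At a site, a law for $Has_h$ or $Miss_s$ that concerns a question $i'\ne i$ contains an atom $Q_y(p,1-i_p)$. The law that concerns $i$ has a false exogenous conjunct. The claim for $Yes_y$ and $No_y$ then follows from (1).
* If an inner node $y$ does not have $i$, then each child $y'$ either has $Pass_{y'}$ false, or is reachable and does not have $i$. This covers the laws for $Yes_y$.
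* If an inner node $y$ has $i$, then some reachable child $y'$ has $i$. The law for $No_y$ contains $Done_{y'}$. The two laws for $Done_{y'}$ contain the false atom $Ask(y')$ and the atom $No_{y'}$, respectively.

(b) If $z$ is asked, then $Pass_z$ is false. By (a), $Wrong(z)$ is unfounded, so the incorrect answer is false. By (3) and (12), $[Q_y=i]$ is true at every reachable $y$. An induction upward from the sites, using (1), (12) and (13), shows that the correct answer is true at every reachable node. ∎

*Proof of Proposition 1.* We show by induction on height that every inner node $v$ is settled, and that its atom $Gap$ is true exactly when it has an empty column. Assume that the children of $v$ are settled.

*Case 1: no column is empty.* Take the atom $Gap$, together with $Pass_z$ and $Wrong(z)$ for all cells $z$ of all columns. This set is unfounded, by Lemma 1(a), law (10), and the fact that each law for $Gap$ contains $No_z$ for some positive $z$. Hence $Gap$ is false.

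By (9), all cells of all columns are asked. They answer correctly, so every $Alive(j)$ is true and all atoms of $Ptr_\varepsilon$ are false. By induction on $|u|$, all atoms of all $Ptr_u$ are false, and so is $Ask(u,r)$ for $|u|<k$. Laws (10) and (11) now show that $v$ is settled.

*Case 2: some column is empty.* For an empty column $j$, take $Alive(j)$ together with $Pass_z$ and $Wrong(z)$ for all cells $z$ of $j$. This set is unfounded, by Lemma 1(a), (6) and (10). So $Alive(j)$ is false and $[Ptr_\varepsilon=j]$ is true.

If $[Ptr_u=r]$ is true and $|u|<k$, then row $(u,r)$ is asked and answers correctly. By (4) and (5), it writes a complete word into each of $Ptr_{u0}$ and $Ptr_{u1}$. Consequently, every column has an asked cell. If that cell is not positive, then (9) causes the whole column to be asked. It follows that $Alive(j)$ is true for every non-empty column. It also follows that every empty column is asked entirely, so that $Gap$ is true.

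All atoms $Alive(j)$ are now two-valued, and hence so is $Ptr_\varepsilon$. If $Ptr_u$ is two-valued and $|u|<k$, then each row of $u$ either has $Ask$ false or answers correctly. So $Ptr_{u0}$ and $Ptr_{u1}$ are two-valued as well.

Consider a column $j$, and call row $r$ *selected* if $[Ptr_j=r]$ is true. If some selected cell is not positive, then $Scan(j)$ and all $Ask(j,r)$ are true. Otherwise, $Scan(j)$ and the atoms $Ask(j,r)$ of the unselected rows form an unfounded set, and exactly the selected cells are asked.

Finally, a cell of column $j$ that is not asked belongs to a non-empty column, so $Alive(j)$ and $Gap$ are true. Therefore $Pass_z$ is the negation of $Ask(z)$ for every child, and $v$ is settled.

This completes the induction. The question register of the root has no laws and is false. Going down the tree, all question registers are two-valued. Going up again, so are all remaining atoms. The claim about $Goal$ follows from (8).

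Under the additional hypothesis of the proposition, $r_\varepsilon$ is the only empty column. The true atoms of $Ptr_\varepsilon$ are thus exactly those of $[Ptr_\varepsilon=r_\varepsilon]$. By (4), (5) and induction, the same holds for every $Ptr_u$ and $r_u$. The selected cell is positive in every column but $r_\varepsilon$. By the analysis above, exactly the reserved cells are asked. ∎

*Proof of Proposition 2.* We first describe a decomposition.

For an inner node $v$ and a table $u$, take a bag with $Goal$, $Q_v$, $Yes_v$, $No_v$, $Gap$, $Ptr_\varepsilon$ and $Ptr_u$. Add $Ptr_{u0}$ and $Ptr_{u1}$ if $|u|<k$, and add $Alive(u)$ and $Scan(u)$ otherwise. Connect these bags according to the tree of tables. The bag of $\varepsilon$ is the *top bag* of $v$.

Below the bag of a table, put a copy for each row, with $Ask(u,r)$ added. Below that, put a copy for each field. Below that, put a copy for each cell $z$, with $Q_z$, $Yes_z$, $No_z$, $Pass_z$ and $Done_z$ added. The top bag of $z$ hangs below this last bag.

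The top bag of a site $\ell$ consists of $Q_\ell$, $Yes_\ell$, $No_\ell$, $Has_1$ and $Has_2$. Below it is a copy for each slot $s$, with $Miss_s$ and the exogenous atoms of $s$ added.

All bags have size $O(k)$, and each atom occupies a subtree. Every law fits in a bag, apart from the long conjunctions. Make the tree binary. Each long conjunction can be collected along a subtree that connects its conjuncts to a bag containing the rest of its law, and each bag lies in $O(1)$ of these subtrees. At each node of such a subtree, introduce a new atom, defined by one law as the conjunction of the part below it. This adds $O(1)$ atoms to each bag.

The new atoms are never negated and do not change the action of $\Gamma$ on the old atoms. So the well-founded model remains two-valued and extends $W$. The size of the theory is $n^{O(1)}$, and $\log n=D\log m=O(k2^k)$.

It remains to find an execution model. Let $I^*=\Gamma(I^*)$ be the well-founded model. In a state $I\subseteq I^*$, we have $\Gamma(I)\supseteq I^*\supseteq I$, so the non-false atoms of the potential are exactly $\Gamma(I)$. A law whose body is true in the potential therefore has a body that is true in $I^*$, and firing it preserves $I\subseteq I^*$.

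Fire such laws for as long as possible. At the end we have $\Gamma(\Gamma(I))\subseteq I$, and hence $I=I^*$. The potential is then two-valued, so no unfired law has a true body. ∎

### A.2 From a stratified theory to a protocol

*Proof of Proposition 3.* Take a rooted binary decomposition of the stratified theory $C'$, with bags of size at most $t+1\le D$.

*Cutting the decomposition.* Charge each of the $2nL$ atoms $On_s$ to the topmost node that contains it. Working bottom-up, cut out a node whenever the part of its subtree that is still attached to it carries a charge of at least $L/2$. This cuts out at most $4n$ nodes. Also cut out their least common ancestors, for a total of at most $8n$ nodes.

At most $16n+1$ components remain. Each has charge less than $L/2$ and is adjacent to at most two cut nodes. Call an atom *public* if it is in the bag of a cut node. Every other atom is *private* to a single component.

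*Placing the players.* Call a component *rich* for a player if at least $D$ of that player's $L$ atoms $On_s$ are private to it. At most $8nD+(16n+1)D\le L/2$ of the player's atoms are public or lie in a component that is not rich for this player. So at least $L/2$ of them lie in rich components.

Since each component holds fewer than $L/2$ such atoms, any $q$ players have at least $q$ rich components between them. By Hall's theorem, we can give each player a different rich component.

For each player, choose $D$ slots whose atoms $On_s$ are private to that component, and fix their labels to $1,\dots,D$. Make all other exogenous atoms false, apart from the chosen atoms $On_s$. These now encode the input of the player.

*The protocol.* Fix a selection $\sigma$. The program $C'^\sigma$ is stratified. Call the components and the cut nodes *agents*, and give each rule to an agent that has a bag containing its atoms. The *interface* of an agent is the set of public atoms in its bags. It has at most $2(t+1)$ elements.

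The agents process the strata in increasing order. Throughout a stratum, each agent silently closes its private atoms of that stratum under its rules, using the public atoms announced so far. An agent becomes *alert* at the start of a stratum that contains an endogenous atom of its interface. It also becomes alert whenever an atom of its interface is announced.

The first alert agent, in some fixed order, speaks. It either announces a new public atom of the current stratum that it can derive, or says "none" and stops being alert. The stratum ends when no agent is alert. Bodies are monotone in the atoms of the current stratum, so the agents have then computed its least fixpoint. After the last stratum, an agent that holds $Goal$ writes its value.

An agent speaks at most once for each stratum that meets its interface, and at most once more for each announced atom of its interface. That is at most $4(t+1)$ times, with $\lceil\log_2(2t+3)\rceil$ bits each time.

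Each player acts for the component assigned to it. The other agents have no variable input, so their messages are determined by the board and need not be written. For random $\sigma$, the output is $1$ with probability $\pi^X_{C'}(Goal)$. It is therefore correct with probability at least $2/3$. ∎

### A.3 The communication lower bound

#### A single site

Write the two sets at a site as bit vectors. Let $V_1,\dots,V_D\in\{1,2\}$ and $Z_1,\dots,Z_D\in\{0,1\}$ be independent and uniform. In coordinate $i$, give side $V_i$ the bit $Z_i$ and the other side the bit $0$. Call the resulting distribution $\mu_0$. For $i\ge1$, let $\mu_i$ be the same distribution, except that both sides have a $1$ in coordinate $i$. The two sets are disjoint under $\mu_0$, and their intersection is $\{i\}$ under $\mu_i$.

A *rectangle* is a product $R=R_1\times R_2$ of sets of inputs for the two sides. If $\mu_0(R)>0$, put
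$$\Delta_i(R)=\sum_{\mathbf v}\bigl|\Pr(V=\mathbf v,Z_i=1\mid R)-\Pr(V=\mathbf v,Z_i=0\mid R)\bigr|\in[0,1].$$
Otherwise, put $\Delta_i(R)=1$.

**Lemma 2.** *(a) $\mu_i(R)\ge(1-5\Delta_i(R))\,\mu_0(R)$.*

*(b) Run a deterministic two-party protocol with at most $2c$ bits on an input drawn from $\mu_0$. Let $\Lambda_i$ be the maximum of $\Delta_i$ over the rectangles visited. Then $\sum_i\mathbb E\Lambda_i^2\le12c$.*

*Proof.* (a) We may assume that $\mu_0(R)>0$. Condition on all $V_{i'}$ with $i'\ne i$. The two sides are then independent outside coordinate $i$. Let $f_b$ be the probability that side 1 lies in $R_1$ when its bit $i$ is set to $b$. Define $g_b$ likewise for side 2, and put $x=|f_1-f_0|g_0+f_0|g_1-g_0|$. Then
$$\mu_i(R)=\mathbb E f_1g_1,\qquad \mu_0(R)=\tfrac14\mathbb E(2f_0g_0+f_1g_0+f_0g_1),\qquad \mu_0(R)\Delta_i(R)=\tfrac14\mathbb E x .$$
We have $f_1g_1\ge\min(f_0,f_1)\min(g_0,g_1)\ge f_0g_0-x$. We also have $\tfrac14(2f_0g_0+f_1g_0+f_0g_1)\le f_0g_0+x/4$. Hence $\mu_i(R)\ge\mu_0(R)-\tfrac54\mathbb Ex$, which is the claim.

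(b) Conditioned on $R$, the pair $(V,Z)$ has relative entropy $\ln(1/\mu_0(R))$ with respect to the uniform distribution. By the chain rule and subadditivity of entropy, this is at least the sum over $i$ of the expected relative entropy of $Z_i$ given $V$. The inequalities of Pinsker and Jensen then give
$$\sum_i\Delta_i(R)^2\le2\ln(1/\mu_0(R)).$$
There are at most $2^{2c}$ final rectangles. So for the final rectangle, the right side has expectation at most $4c\ln2$.

Conditional probabilities form a martingale along the protocol, and $\Delta_i$ is a convex function of them. Thus $\Delta_i$ is a non-negative submartingale. Doob's $L^2$ inequality gives $\sum_i\mathbb E\Lambda_i^2\le16c\ln2\le12c$. ∎

#### The input distributions

Let every inner node choose a uniformly random plan, independently of the others. Define $Rem(y)$ like $Free(y)$, but with "reserved" in place of "asked".

Every plan reserves exactly $a+K-1\le2m/K$ children. So $|Rem(y)|$ depends only on the height of $y$, and $Rem(y)$ contains a fraction at least $(1-2/K)^D\ge1/2$ of the sites below $y$.

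To *activate* table $u$ at a node of height $i$, we do the following for each marked field of $u$, independently. Choose a uniformly random site in the union of the sets $Rem(z)$ over the cells $z$ of the field, and give it *type* $i$. Sites that are never chosen have type $0$.

A site chosen at $v$ lies below a reserved child, so it is not in $Rem(v)$ and cannot be chosen by an ancestor. Thus no site is chosen twice. Each node chooses at most $a$ sites, and there are at most $2n/m$ inner nodes. So at most a fraction $2/K$ of the sites have non-zero type.

Given the types, the inputs of the sites are independent, and a site of type $i$ gets distribution $\mu_i$. We consider the following distributions.

* In $G$, every inner node activates all tables except its column $r_\varepsilon$.
* In $G_v$, the node $v$ also activates its column $r_\varepsilon$.

Under $G$, Proposition 1 and induction on height show that $Free=Rem$ everywhere and that every inner node has an empty column. So $Goal$ is false. Under $G_v$, the same induction applies below $v$, but $v$ has no empty column. So $Goal$ is true.

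#### Proof of Proposition 4

Fix a deterministic protocol in which each player writes at most $c$ bits. The inputs that lead to a partial board $\tau$ form a product, over the sites, of rectangles $R_\ell(\tau)$. For fixed types, the probability of reaching $\tau$ is therefore
$$\prod_\ell\mu_{\mathrm{type}(\ell)}(R_\ell(\tau)).\tag{14}$$
Let $\Lambda_{\ell,i}(\tau)$ be the maximum of $\Delta_i(R_\ell(\tau'))$ over the prefixes $\tau'$ of $\tau$.

For a node $v$ of height $i$, let $\delta_v$ be the expectation under $G$ of the average of $\Lambda_{\ell,i}$ over the sites below $v$, taken at the final board. Let $\zeta_v$ be the probability that a proper ancestor of $v$ chooses a site below $v$.

*Step 1: $\delta_v$ and $\zeta_v$ are small on average.* Choose the height $i$ uniformly in $\{1,\dots,D\}$, and then choose $v$ uniformly at that height.

Condition on all types and on the inputs of all sites but $\ell$. The protocol becomes a two-party protocol with at most $2c$ bits, so Lemma 2(b) applies if $\ell$ has type $0$. For the other sites we use $\Lambda_{\ell,i}\le1$. By the Cauchy–Schwarz inequality,
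$$\mathbb E_v\,\delta_v\le\sqrt{12c/D+2/K}\le\sqrt{(12c+1)/D}.\tag{15}$$
There are $m^{D-i}$ nodes of height $i$, and at most $2m^{D-i-1}$ nodes of greater height. Each of the latter chooses at most $a$ sites. Hence
$$\mathbb E_v\,\zeta_v\le2/K.\tag{16}$$

*Step 2: isolating a node.* Fix $v$, of height $i$, and write $j$ for its word $r_\varepsilon$. Obtain $G'$ and $G'_v$ from $G$ and $G_v$ by resetting to $0$ the type of every site below $v$ that was chosen by a proper ancestor of $v$. This changes each distribution by at most $\zeta_v$ in total variation.

A site can be chosen by a random walk, which picks a uniform cell of the field and then repeatedly a uniform unreserved child. In $G'$ and $G'_v$, a walk from above may be abandoned as soon as it enters $v$. The plan of $v$ therefore influences the input only through the activations at $v$.

For a set $F$ of tables, which may depend on $j$, let $H(F)$ be like $G'$, except that the tables activated at $v$ are those in $F$.

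*Step 3: stopping the protocol.* Let $u_s$ be the prefix of $j$ of length $s$. Let $B_0(j)$ be the set of sites below row $j$ of table $\varepsilon$ at $v$. For $1\le s\le k$, let $B_s(j)$ be the set of sites below table $u_s$. Define
$$d_j(\tau)=\sum_{s=0}^k\ \operatorname*{avg}_{\ell\in B_s(j)}\Lambda_{\ell,i}(\tau),\qquad \bar d(\tau)=\operatorname*{avg}_j d_j(\tau).$$
Both quantities start at $0$ and never decrease along a run. The sets $B_s(j)$ are disjoint and have at least $K$ elements each, so one bit increases $d_j$ by at most $1/K$.

In $\bar d$, the average over the sites below table $u$ has weight $2^{-|u|}$. This table contains a fraction at least $2^{-|u|}/(2k^2+1)$ of the cells. Consequently,
$$\bar d(\tau)\le3k^2\operatorname*{avg}_{\ell\text{ below }v}\Lambda_{\ell,i}(\tau).\tag{17}$$

Put $\eta=10^{-4}k^{-2}$, and let $k$ be so large that $1/K\le\eta$. *Interrupt* the protocol at the first board with $d_j>\eta$ or $\bar d>\eta/100$. The *record* consists of $j$ and the board at which the protocol is interrupted or ends. Every record satisfies $d_j\le2\eta$.

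*Step 4: one activation hardly changes the record.* Suppose that $u_s\notin F$, and also that $u_{s-1}\notin F$ if $s\ge1$. We claim that the records under $H(F)$ and $H(F\cup\{u_s\})$ are within $40k\eta$ in total variation.

Condition on all plans and all choices of sites, with two exceptions: the sites chosen in activating $u_s$ at $v$ and, if $s\ge1$, the word $r_{u_s}$ of $v$. This word is used only in the activations of $u_s$ and $u_{s-1}$. So the types under $H(F)$ are now fixed, and so is $j$.

Activating $u_s$ changes at most $2k$ sites from type $0$ to type $i$. By (14) and Lemma 2(a), the probability of a record with board $\tau$ is multiplied by at least $1-5\sum_\ell\Lambda_{\ell,i}(\tau)$, where the sum is over these sites.

Split $B_s(j)$ into $2k$ equal parts according to the position $(e,p)$ of the field; if $s=k$, use a single part. Each part receives at most one chosen site. That site is uniform on a set containing at least half of the part. For $s\ge1$, this uses that $r_{u_s}$ is still uniform. The expected value of the sum is therefore at most $4k\,d_j(\tau)\le8k\eta$.

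Every record thus keeps a fraction at least $1-40k\eta$ of its probability, which proves the claim.

*Step 5: comparing the distributions.* Start from the set of tables that are not prefixes of $j$.

* Adding $u_{k-1},\dots,u_0$, in this order, leads to $G'$.
* Adding $u_k,\dots,u_0$, in this order, leads to $G'_v$. Just before the last addition, we pass through the distribution $H^*$ in which all tables except $\varepsilon$ are activated.

Step 4 applies to each addition. So the records under any two of $G'$, $G'_v$ and $H^*$ are within $(2k+1)\,40k\eta\le0.012$ of each other.

Under $H^*$, the input is independent of $j$. Let $\tau^*$ be the last board of the uninterrupted run with $\bar d\le\eta/100$. An interruption at a board with $\bar d\le\eta/100$ implies $d_j(\tau^*)>\eta$. By Markov's inequality over $j$, this has probability at most $0.01$. Under $G'$, such an interruption therefore has probability at most $0.022$.

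By (17) and Markov's inequality, $\bar d$ exceeds $\eta/100$ under $G$ with probability at most $300k^2\delta_v/\eta$. Under $G'$, this probability is larger by at most $\zeta_v$.

A record without interruption determines the output. Collecting all terms, we obtain
$$\Pr_{G_v}(\text{output }1)-\Pr_G(\text{output }1)\le3\zeta_v+0.034+3\cdot10^6k^4\delta_v .$$

*Step 6: conclusion.* Suppose that the players solve the game at cost $c$. For each $v$, the left side has expectation at least $1/3$ over the choice of the deterministic protocol. Average over $v$ as well, and apply (15) and (16). For large $k$, this gives
$$3\cdot10^6k^4\sqrt{(12c+1)/D}\ge1/4 .$$
Hence $c=\Omega(K/k^8)$. ∎

### A.4 The upper bounds

Let $C$ be valid, of treewidth at most $w$ and size at most $N$. We may assume that $w\le N$ and that the head atoms of each law are distinct.

For each law $r$, with head atoms $h_1,\dots,h_q$ and body $\varphi$, introduce new atoms $Ch_{r,1},\dots,Ch_{r,q}$. Add an unconditional law that chooses among them with the probabilities of $r$. Let $P$ be the program of all rules $h_i\leftarrow\varphi\land Ch_{r,i}$. We call the exogenous atoms and the atoms $Ch_{r,i}$ *inputs*. By Section 2.1, the well-founded model of $P$ has distribution $\pi_C^X$. It therefore suffices to compute this model from the inputs.

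The new theory has treewidth at most $2w+1$. Every graph with $M$ vertices and treewidth $t$ has a binary decomposition of width at most $3t+2$ and depth $O(\log M)$ (Bodlaender 1989). So we can fix a binary decomposition of width $O(w)$ and depth $O(\log N)$. Assign each rule of $P$ to a node whose bag contains its atoms.

#### Token algorithms

In a *token algorithm*, a token starts at the root and moves along the edges, carrying a message. The node that holds it acts deterministically, based on the inputs in its bag and the messages it has received. It may declare atoms of its bag true.

**Lemma 3.** *Suppose that a token algorithm declares exactly the true atoms of the well-founded model of $P$. Suppose also that it crosses each edge at most $\rho$ times, with messages of $b\ge1$ bits. Then $C$ is simulated by a stratified theory of treewidth $O(w+\rho b)$.*

*Proof.* Introduce an atom for each edge, crossing number, bit position and bit value. Consider a node, a valuation of its inputs, and a sequence of messages that it can receive. Add laws whose body consists of these input literals and message atoms. Their heads are the atoms of the message that the node sends next, and the atoms that it declares. Keep the unconditional laws for the atoms $Ch_{r,i}$.

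Only inputs are negated, so the theory is stratified. A decomposition is obtained by adding to each bag the message atoms of its at most three edges.

The messages and declarations of the actual run are derived, by induction on time. Conversely, the token first reaches a node from its parent, and always returns along the edge by which it left. So the history of a node determines the edge and crossing number of its next incoming message. A body that is satisfied by the actual messages therefore describes a prefix of the actual history, and nothing else is derived. ∎

#### Computing the well-founded model

Let $B_v$ be the set of non-input atoms in the bag of $v$. Let $S_v$ be its intersection with the bag of the parent; at the root, $S_v$ is empty. Let $I_v$ consist of the non-input atoms in the subtree of $v$ that are not in $S_v$. Let $P_v$ be the set of rules in this subtree. Every rule that mentions an atom of $I_v$ belongs to $P_v$.

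The algorithm maintains a three-valued interpretation $\nu$, in which all non-input atoms are initially unknown. Each message carries the current values of the atoms shared by the two ends of its edge. Since each atom occupies a subtree, the holder of the token always knows $\nu$ on its bag.

A set $U$ of unknown atoms is *closed* for a set of rules if each of these rules with head in $U$ has a false body in $\nu[U:\mathbf f]$. Unions of closed sets are closed. We call $v$ *stable* if every rule of $P_v$ with a true body has a true head, and no non-empty subset of $I_v$ is closed for $P_v$. This depends only on the values of $\nu$ on $S_v\cup I_v$.

The procedure $\mathrm{Settle}(v)$ repeats the following round, until a round leaves $\nu$ unchanged on $B_v$.

1. For each child $u$, call $\mathrm{Settle}(u)$ if it has never been called, or if $\nu$ has changed on $S_u$ since the last call returned.
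2. Make true, and declare, the heads of the rules at $v$ whose bodies are true.
3. If $\nu$ has not yet changed on $B_v$ in this round, make false the largest $U\subseteq I_v$ that is closed for $P_v$.

We claim that $u$ is stable when $\mathrm{Settle}(u)$ returns, and that $\nu$ then stays unchanged on $I_u$ for as long as it stays unchanged on $S_u$.

The second part follows from the first. Outside $\mathrm{Settle}(u)$, the atoms of $I_u$ can be changed only by step 3 at a proper ancestor. If the set $U$ of that step misses $S_u$, then $U\cap I_u$ is closed for $P_u$, and so it is empty.

The first part follows by induction on height. In the last round at a node, its children are stable on reaching step 3, and step 2 has changed nothing. The set $U$ misses the bag of the node. By the previous paragraph, it also misses $I_u$ for each child $u$, so it is empty.

All changes to $\nu$ are steps of the kind described in Section 2.2. When the call at the root returns, no such step remains, and $\nu$ is the well-founded model.

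Each atom changes at most once. So $\mathrm{Settle}(v)$ is called at most $|S_v|+1$ times, and all its calls together perform at most $|S_v|+1+|B_v|=O(w)$ rounds. It remains to implement step 3, which we do in two ways.

#### The bound $O(w^3\log N)$

Traverse the subtree of $v$ and put all unknown atoms of $I_v$ into $U$. Messages now also carry membership in $U$. Then call $\mathrm{Prune}(v)$.

The procedure $\mathrm{Prune}(y)$ repeats the following until nothing is removed from $B_y$. It calls $\mathrm{Prune}$ on each child $u$ that has not yet been called, or for which $U\cap S_u$ has changed since the last call returned. It then removes from $U$ the heads of the rules at $y$ whose bodies are not false in $\nu[U:\mathbf f]$.

No element of a closed subset is ever removed, and the final set is closed for $P_v$. So it is the required set, and one more traversal makes it false.

Each node $y$ is called at most $|S_y|+1$ times. One execution of step 3 therefore crosses each edge below $v$ only $O(w)$ times. An edge lies below $O(\log N)$ nodes, each of which executes step 3 at most $O(w)$ times. Lemma 3 applies with $\rho=O(w^2\log N)$ and $b=O(w)$.

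#### The bound $2^{O(w)}$

When $\mathrm{Settle}(u)$ returns, let it report the family
$$\mathcal F_u=\{U\cap S_u:\ U\subseteq S_u\cup I_u\text{ is closed for }P_u\}.$$
This takes $2^{O(w)}$ bits. By the claim above, the reports of the children of $v$ are up to date whenever step 3 is executed at $v$.

The node $v$ can then list the *traces* $U\cap B_v$ of all sets $U\subseteq S_v\cup I_v$ that are closed for $P_v$. They are the subsets of $B_v$ that are closed for the rules at $v$ and meet each $S_u$ in a member of $\mathcal F_u$. This list gives $\mathcal F_v$. It also gives the trace of the set $U$ in step 3, which is the largest trace that misses $S_v$.

To make $U$ false, $v$ sends $U\cap S_u$ to each child $u$ for which this set is non-empty. The subtrees of the other children contain no atom of $U$. Because $U$ is maximal, $U\cap B_u$ is the largest trace in the latest list of $u$ that agrees with $U$ on $S_u$. So $u$ can proceed in the same way.

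Each such visit changes $\nu$ on $S_u$, so there are at most $|S_u|$ of them in the whole run. Lemma 3 applies with $\rho=O(w)$ and $b=2^{O(w)}$. This completes the proof of Theorem 2. ∎
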